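\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Adjoints versus controls: a Kolmogorov barrier for optimal null controls of the one-dimensional heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
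Greedy control methods build reduced bases for optimal final time adjoints rather than for optimal controls. We ask what is gained by this choice, and answer the question for the one-dimensional heat equation with boundary flux control, nonzero initial state, zero target and terminal penalty $\kappa\in[1,\infty]$. If a scalar parameter multiplies the conductivity, then $N$ adjoints, selected greedily in an energy norm, generate the optimal controls with a certified error $Ce^{-cN}$, uniformly in $\kappa$. In contrast, the Kolmogorov $N$-width of the controls themselves is of order $1/N$ as long as $N\le c\log\kappa$, and hence for all $N$ in the case of exact null control. For exact null control of analytic families of layered media, we compute the limit of $N$ times the width. Outside a discrete set of final times, it is positive exactly when the diffusion length $\int a_\mu^{-1/2}$ varies with the parameter. Finally, the rate $1/N$ is attained by a single space for all measurable conductivities between two positive bounds.
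\end{abstract}

\section{Introduction}
Reduced basis methods make it affordable to solve a linear-quadratic control problem for many values of a parameter. The greedy control method was introduced by Lazar and Zuazua~\cite{LZ} and carried over to problems with a terminal penalty by Kleikamp, Lazar and Molinari~\cite{KLM}, see also~\cite{KR}. It compresses the optimal adjoint states at the final time. The control is then recovered by solving the adjoint equation for the current parameter. The conclusion of~\cite{KLM} motivates this by the expectation that the optimal controls form the more complicated manifold.

We know of no theorem supporting this expectation, and for the heat equation there are reasons to doubt it. For a fixed finite penalty $\kappa$, both manifolds depend analytically on a scalar conductivity. As $\kappa\to\infty$, the control stays bounded in $L^2$, whereas the limiting adjoint may lie in no Sobolev space~\cite{MiZ}. Moreover, the weak greedy constant in~\cite{KLM} is $O(1/\kappa)$. We therefore ask: \emph{which of the two manifolds is easier to compress, if the estimates have to be uniform in the penalty?}

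We treat the heat equation on an interval with flux control at one end, a fixed nonzero initial state and zero target. Let $\cU_\kappa$ be the set of optimal controls and $d_N$ the Kolmogorov width in $L^2(0,T)$. For conductivities $a_\mu=\mu a$, a greedy basis of $N$ adjoints yields the controls with error $Ce^{-cN}$ for all $\kappa$, and with error $Ce^{-cN^2}$ for $\kappa=\infty$, once the residual is measured in a suitable norm (Theorem~\ref{thm:adjoint}). For the controls we prove (Theorem~\ref{thm:barrier})
\[
 c/N\le d_N(\cU_\kappa)\le C/N\qquad\text{for }1\le N\le c\log\kappa .
\]
The range of $N$ is optimal up to the constant. For $\kappa=\infty$ and piecewise $C^1$ conductivities depending analytically on finitely many parameters, we obtain the exact asymptotics (Theorem~\ref{thm:weyl})
\[
 \lim_{N\to\infty}N\,d_N(\cU_\infty)=\frac{\sqrt2}{\pi^{3/2}}\int_{\ell(\cP)}\ \max_{\ell(\mu)=\theta}\sqrt{-\partial_T\cE_\mu}\,\dd\theta,
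 \qquad \ell(\mu)=\int_0^1\frac{\mathrm{d}y}{\sqrt{a_\mu(y)}}.
\]
Here $\cP$ is the parameter set and $\cE_\mu$ is the squared norm of the optimal control. The reason is a hidden transport: after a fixed isometry, the optimal controls are to leading order multiples of one profile of finite regularity, translated by $\ell(\mu)$.

Slowly decaying widths are well understood for transport and wave equations~\cite{GU,AGU}. For waves, the operator giving the control of minimal norm is not even continuous in the coefficients~\cite{BDL}. For parabolic control, the closest result we know is that of Kleikamp, Lazar and Mu\~noz~\cite{KLMu}, who show for distributed control that the adjoints inherit slowly decaying widths from the targets. In our setting the data are fixed and the barrier is created by optimality itself. The transfer theorems for widths~\cite{CD,LiZ} require a holomorphic solution map, and we shall see that for $\kappa=\infty$ the optimal control is not even a $C^1$ function of a scalar conductivity. Oscillations of optimal null controls near the final time are familiar from computations~\cite{MuZ}. We analyze their effect with the classical theory of real exponentials and the moment method~\cite{Sch,FR,Nik}.

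Section~\ref{sec:setting} introduces the problem and describes optimal controls in the frequency domain. Section~\ref{sec:upper} gives an upper bound that holds for all conductivities. Adjoints and controls are compared in Section~\ref{sec:scalar}, and layered media are studied in Section~\ref{sec:layered}. In Section~\ref{sec:example} we prove the separation for the exact control limit of the heat example in~\cite{KLM}. Section~\ref{sec:conclusion} lists limitations and open questions.

\section{Optimal Boundary Control of the Heat Equation}\label{sec:setting}
\subsection{Setting and Notation}
Let $X=L^2(0,1)$, $T>0$ and $0<a_-\le a_+$. By $\cA$ we denote the set of measurable functions $a\colon(0,1)\to[a_-,a_+]$. For $a\in\cA$ and $x^0\in X$, the state solves
\[
 \partial_tx=\partial_y(a\,\partial_yx),\qquad x(t,0)=0,\qquad (a\,\partial_yx)(t,1)=u(t),\qquad x(0)=x^0 .
\]
For $\kappa\in[1,\infty)$, the optimal control $u^*$ minimizes
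\[
 \kappa\norm{x(T)}^2+\norm{u}_{L^2(0,T)}^2 ,
\]
which corresponds to $M=\kappa I$ and $R=1$ in~\cite{KLM}. For $\kappa=\infty$, it minimizes $\norm u^2$ subject to $x(T)=0$. We write $\cE$ for the minimal value and put $\alpha=1/\kappa$. Terms with a factor $\alpha$ are omitted if $\kappa=\infty$.

Let $(\lambda_k,e_k)_{k\ge1}$ be the orthonormal eigenpairs of $-\partial_ya\partial_y$ with the homogeneous boundary conditions. We put $b_k=e_k(1)$, and $p_k=\langle p,e_k\rangle$ for $p\in X$. The state equation reads $\dot x_k=-\lambda_kx_k+b_ku$. The min-max principle and the expansion of the Green function give
\begin{equation}\label{eq:spec}
 ck^2\le\lambda_k\le Ck^2,\qquad \sum_k b_k^2/\lambda_k=\int_0^1a^{-1}\dd y\le1/a_- .
\end{equation}
The positive constants $c,C$ may change from line to line. They never depend on $\kappa$, $N$ or $k$.

For a subset $K$ of a Hilbert space, let $d_N(K)=\inf_{\dim V\le N}\sup_{g\in K}\dist(g,V)$. We shall use that
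\begin{equation}\label{eq:sum}
 d_{N+n}(K_1+K_2)\le d_N(K_1)+d_n(K_2).
\end{equation}
If $K$ is the image of a compact box in $\R^d$ under a map that is holomorphic and bounded by $B$ on a fixed complex neighborhood, then truncation of the Chebyshev series gives
\begin{equation}\label{eq:hol}
 d_N(K)\le CB\exp(-cN^{1/d}).
\end{equation}

\subsection{Real Exponentials and the Final Time Adjoint}
For $f\in L^2(0,\infty)$, let $\hat f(z)=\int_0^\infty f(s)e^{-zs}\dd s$. This function belongs to the Hardy space $H^2$ of the right half-plane, and $2\pi\norm f^2=\int_\R|\hat f(i\omega)|^2\dd\omega$. Let $E\subset L^2(0,\infty)$ be the closed span of the functions $e^{-\lambda_ks}$, and set
\[
 D(z)=\prod_k\Big(1+\frac z{\lambda_k}\Big),\qquad \Theta(z)=\frac{D(-z)}{D(z)},\qquad \hat q_k(z)=\frac{\Theta(z)}{\Theta'(\lambda_k)(z-\lambda_k)} .
\]
Here $\Theta$ is a Blaschke product, and the Laplace transform maps $E$ onto $H^2\ominus\Theta H^2$, see~\cite{Nik}. Hence $q_k\in E$ and $\hat q_k(\lambda_j)=\delta_{jk}$. The next lemma is classical for fixed smooth $a$~\cite{Sch,FR}. We prove it because we need uniformity.

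\begin{lemma}[Uniform estimates for the exponentials]\label{lem:exp}
Uniformly in $a\in\cA$, we have $|b_k|^{-1}+\norm{q_k}\le e^{Ck}$. Every $f\in E$ satisfies
\[
 f(s)=\sum_kf_ke^{-\lambda_ks}\quad(s>0),\qquad |f_k|\le e^{Ck}\norm f,\qquad \norm f\le C(T_0)\norm f_{L^2(0,T_0)}\quad(T_0>0).
\]
\end{lemma}
\begin{proof}
Let $v(\cdot,z)$ solve $(av')'=zv$ with $v(1)=1$ and $(av')(1)=0$. Gronwall's inequality for the pair $(\sqrt{1+|z|}\,v,av')$ gives $|v|+|av'|\le Ce^{C\sqrt{|z|}}$. Since $e_k=b_kv(\cdot,-\lambda_k)$, we get $|b_k|^{-1}\le e^{Ck}$. Integrating $(v\,a\partial_zv'-\partial_zv\,av')'=v^2$ at $z=-\lambda_k$ yields
\[
 \partial_zv(0,-\lambda_k)\,(av')(0,-\lambda_k)=b_k^{-2}\ge a_-/\lambda_k .
\]
Thus the zeros $-\lambda_k$ of $v(0,\cdot)$ are simple, and $v(0,\cdot)=D$ by Hadamard's theorem. It also follows that $|\Theta'(\lambda_k)|=|D'(-\lambda_k)|/D(\lambda_k)\ge e^{-Ck}$. This bounds $\norm{q_k}=(2\lambda_k)^{-1/2}|\Theta'(\lambda_k)|^{-1}$.

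The expansion with $f_k=\langle f,q_k\rangle$ holds for finite sums and extends by density. In particular, $f$ is holomorphic for $\Re s>0$, with $|f(s)|\le\norm f\sum_ke^{Ck-ck^2\Re s}$. If the last inequality of the lemma failed, there would be unit vectors, for varying $a$, tending to zero in $L^2(0,T_0)$. By Montel's theorem and the identity theorem they would tend to zero pointwise. By dominated convergence they would also tend to zero in $L^2(T_0,\infty)$, a contradiction.
\end{proof}

By~\eqref{eq:spec}, the formula $(\Psi p)(s)=\sum_kb_kp_ke^{-\lambda_ks}$ defines a bounded operator $\Psi\colon X\to E$. Let $X_\kappa$ be the completion of $X$ in the norm
\[
 \norm p_\kappa^2=\alpha\norm p^2+\norm{\Psi p}^2 .
\]
For finite $\kappa$ this is $X$ with an equivalent norm. The space $X_\infty$ is the usual space of generalized adjoint data, and $\Psi$ maps it isometrically onto $E$. In both cases $|p_k|\le e^{Ck}\norm p_\kappa$. By Lemma~\ref{lem:exp} and the Lax--Milgram lemma, the equation
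\begin{equation}\label{eq:adj}
 \alpha\langle\varphi,p\rangle+\int_0^T\Psi\varphi\,\Psi p\dd s=\sum_ke^{-\lambda_kT}x^0_kp_k\qquad\text{for all }p\in X_\kappa
\end{equation}
has a unique solution, and $\norm\varphi_\kappa\le C\norm{x^0}$. This solution is the \emph{optimal final time adjoint}. For finite $\kappa$, equation~\eqref{eq:adj} is the system $(I+\kappa\Lambda)\varphi=\kappa e^{TA}x^0$ of~\cite{KLM}, with generator $A$ and Gramian $\Lambda$. With $f=\Psi\varphi$, the optimal control is
\[
 u^*(T-s)=-f(s),\qquad 0<s<T .
\]
Testing~\eqref{eq:adj} with $e_k$ gives
\begin{equation}\label{eq:mom}
 \hat f(\lambda_k)=m_k-\frac{\alpha\varphi_k}{b_k},\qquad m_k=\frac{e^{-\lambda_kT}x_k^0}{b_k}+\sum_j\frac{f_je^{-(\lambda_j+\lambda_k)T}}{\lambda_j+\lambda_k},
\end{equation}
where $|m_k|\le Ce^{-ck^2}\norm{x^0}$. In particular, $f=\sum_km_kq_k$ if $\kappa=\infty$.

Both sides of~\eqref{eq:adj} are holomorphic in $T$ for $\Re T>0$, with local bounds in the norms of forms and functionals on $X_\kappa$ that do not depend on $\kappa$. For the left-hand side this follows from
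\begin{equation}\label{eq:form}
 \int_0^T\Psi p\,\Psi p'\dd s=\int_0^\infty\Psi p\,\Psi p'\dd s-\sum_{j,k}\frac{e^{-(\lambda_j+\lambda_k)T}}{\lambda_j+\lambda_k}\,b_jb_kp_jp_k' .
\end{equation}
Hence $\cE=\sum_ke^{-\lambda_kT}x_k^0\varphi_k$ is analytic in $T$. Differentiating~\eqref{eq:adj}, and symmetrizing the double sum that arises from~\eqref{eq:mom}, we find
\begin{equation}\label{eq:h}
 -\partial_T\cE=2\sum_k\lambda_ke^{-\lambda_kT}x_k^0\varphi_k+f(T)^2=2\sum_k\lambda_kf_km_k=:h .
\end{equation}
If $x^0\ne0$, then $\cE$ is positive, nonincreasing in $T$ and tends to zero as $T\to\infty$. Therefore \emph{$h>0$ for all $T$ outside a discrete subset of $(0,\infty)$}.

\subsection{Optimal Controls in the Frequency Domain}
Let $\Sigma=\{z:|\Re z|\le|\Im z|\}$. On this double sector we have
\begin{equation}\label{eq:sector}
 |\lambda_k\pm z|\ge c(\lambda_k+|z|)\qquad\text{for all }k .
\end{equation}

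\begin{lemma}[Continuation across the imaginary axis]\label{lem:cont}
For $f\in E$, the function $\hat f$ extends meromorphically, with poles at most at the points $-\lambda_k$. Wherever~\eqref{eq:sector} holds, $|\hat f(z)|\le Ce^{C\sqrt{|z|}}\norm f$. If in addition $\hat f(\lambda_1)=\dots=\hat f(\lambda_n)=0$ for some $n\ge1$, then $|\hat f(z)/\Theta(z)|\le Ce^{C|z|/n}\norm f$ at these points.
\end{lemma}
\begin{proof}
Orthonormalizing the exponentials gives the Malmquist--Takenaka basis of $E$, with transforms
\[
 \frac{\sqrt{2\lambda_k}}{\lambda_k+z}\prod_{j<k}\frac{\lambda_j-z}{\lambda_j+z}=\Theta(z)\,\frac{\sqrt{2\lambda_k}}{\lambda_k+z}\prod_{j\ge k}\frac{\lambda_j+z}{\lambda_j-z}.
\]
Since $\sum1/\lambda_k<\infty$, the expansion of $\hat f$ converges locally uniformly away from the poles. Under~\eqref{eq:sector}, the $j$-th factor in either product has modulus at most $1+C\min(1,|z|/j^2)$. The first product is thus at most $e^{C\sqrt{|z|}}$, and the second is at most $e^{C|z|/n}$ for $k>n$. Under the additional assumption only indices $k>n$ occur. Both estimates now follow from the Cauchy--Schwarz inequality.
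\end{proof}

Optimality determines the modulus of $\hat f$ on the imaginary axis, through an identity in the spirit of Kalman's return difference identity~\cite{Kal}. We need it for complex data as well.

\begin{lemma}[Spectral identity]\label{lem:id}
Let $f=\Psi\varphi$ be complex-valued with $\hat f(\lambda_k)=m_k-\beta\varphi_k/b_k$, where $\Re\beta\ge|\beta|/2$, and $\varphi$ is square summable unless $\beta=0$. Suppose that $\norm f\le C$ and $|m_k|\le Ce^{-ck^2}$. Then $|\beta|\sum_k\lambda_k|\varphi_k|^2\le C$ and
\begin{equation}\label{eq:id}
 \hat f(z)\hat f(-z)=\sum_k\frac{2\lambda_k(f_km_k-\beta\varphi_k^2)}{\lambda_k^2-z^2}\qquad\text{for }z\in\Sigma .
\end{equation}
\end{lemma}
\begin{proof}
Extend $f$ by zero. For $\delta>0$ the series for $f(\cdot+\delta)$ converges in $L^2(0,\infty)$, and $f_k=b_k\varphi_k$. Hence
\[
 \int_\R f(s)f(s+\delta)\dd s=\sum_k(f_km_k-\beta\varphi_k^2)e^{-\lambda_k|\delta|}.
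\]
Both sides are even and continuous, so this holds for all real $\delta$. Taking Fourier transforms proves~\eqref{eq:id} on $i\R$, and hence on $\Sigma$. Similarly, $\int f(s)\overline{f(s+\delta)}\dd s=\sum_k(\bar f_km_k-\beta|\varphi_k|^2)e^{-\lambda_k\delta}$ for $\delta\ge0$. The real part is largest at $\delta=0$, which gives
\[
 \Re\beta\sum_k|\varphi_k|^2(1-e^{-\lambda_k\delta})\le\delta\sum_k\lambda_k|f_km_k|\le C\delta .
\]
Divide by $\delta$ and let $\delta\to0$.
\end{proof}

\section{One Reduced Space for All Conductivities}\label{sec:upper}
The two previous lemmas give an upper bound that needs no parametrization at all.

\begin{theorem}[Universal approximation of optimal controls]\label{thm:upper}
For every $N$ there is a space $V_N\subset L^2(0,T)$ of dimension at most $N$ such that $\dist(u^*,V_N)\le C\norm{x^0}/N$ for all $a\in\cA$, $x^0\in X$ and $\kappa\in[1,\infty]$. The constant depends only on $a_\pm$ and $T$.
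\end{theorem}
\begin{proof}
Let $\norm{x^0}\le1$ and $J\in\mathbb{N}$. For real data, the terms of~\eqref{eq:id} containing $\varphi_k^2$ are nonpositive on $i\R$. Hence $|\hat f(i\omega)|\le C/(1+|\omega|)$, and discarding the frequencies with $|\omega|\notin[4^{-J},4^J]$ causes an error of at most $C2^{-J}$.

For $-2J\le j<2J$, Lemma~\ref{lem:cont} bounds $\omega\mapsto\hat f(i\omega)$ by $C\exp(C2^{j/2})$ on the disc with center $\frac32\cdot2^j$ and radius $2^j$. Its Taylor polynomial of degree $\lceil C(2^{j/2}+J)\rceil$ therefore has error at most $4^{-J}$ on $[2^j,2^{j+1}]$. The resulting $L^2$ error is again at most $C2^{-J}$. The real functions whose Fourier transforms are piecewise polynomials of this type form a fixed space of dimension at most $C(2^J+J^2)\le C2^J$. We restrict it to $(0,T)$, reverse time and take $2^J$ proportional to $N$.
\end{proof}

\section{Adjoints and Controls for a Scalar Conductivity Parameter}\label{sec:scalar}
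In this section $a\in\cA$ and $x^0\neq0$ are fixed, and the conductivity is $a_\mu=\mu a$ with $\mu\in\cP=[\mu_-,\mu_+]$, $0<\mu_-<\mu_+$. The symbols $\lambda_k,\Psi,\Theta,X_\kappa$ refer to $a$. Constants may depend on $a,x^0,T$ and $\cP$.

\subsection{A Greedy Procedure that is Robust in the Penalty}
For the parameter $\mu$, a final time adjoint $p$ generates the control $u_\mu[p](T-s)=-(\Psi p)(\mu s)$. After multiplication by $\mu$, the equation for the optimal adjoint $\varphi_\mu$ becomes
\begin{equation}\label{eq:scaled}
 \fa_\mu(\varphi_\mu,p):=\alpha\mu\langle\varphi_\mu,p\rangle+\int_0^{\mu T}\Psi\varphi_\mu\,\Psi p\dd s=\mu\sum_ke^{-\lambda_k\mu T}x_k^0p_k=:\fr_\mu(p).
\end{equation}
This is~\eqref{eq:adj} with the data $(\alpha\mu,\mu T,\mu x^0)$. In~\cite{KLM} the residual is measured in $X$. We use instead the dual energy norm of a reference parameter, as is common for elliptic problems~\cite{HRS}:
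\[
 \eta_\mu(p)=\mu^{-1/2}\sup_{p'\ne0}\frac{\fr_\mu(p')-\fa_\mu(p,p')}{\fa_{\mu_-}(p',p')^{1/2}} .
\]
Its evaluation requires one additional solve with an operator that does not depend on $\mu$. Starting from $X^0=\{0\}$, let $\tilde\varphi_\mu^N$ minimize $\eta_\mu$ over $X^N$. The space $X^{N+1}$ is obtained by adding $\varphi_\mu$ for a parameter that maximizes $\eta_\mu(\tilde\varphi^N_\mu)$ over $\cP$.

\begin{theorem}[Convergence of the adjoint greedy procedure]\label{thm:adjoint}
For all $\kappa\in[1,\infty]$, $\mu\in\cP$ and $N\ge1$,
\[
 \norm{u_\mu^*-u_\mu[\tilde\varphi_\mu^N]}\le\eta_\mu(\tilde\varphi_\mu^N)\le Ce^{-cN}.
\]
For $\kappa=\infty$, the right-hand side can be replaced by $Ce^{-cN^2}$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:exp} gives $c\norm p_\kappa^2\le\fa_{\mu_-}(p,p)\le\fa_\mu(p,p)\le C\norm p_\kappa^2$. For $e=\varphi_\mu-p$ it follows that
\[
 \norm{u_\mu[e]}^2\le\mu^{-1}\fa_\mu(e,e)\le\eta_\mu(p)^2,\qquad c\norm e_\kappa\le\eta_\mu(p)\le C\norm e_\kappa .
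\]
The procedure is thus a weak greedy algorithm in $X_\kappa$ with a constant independent of $\kappa$. By~\cite[Corollary~3.3]{DPW}, such an algorithm preserves bounds $Ce^{-cN^r}$ on the widths, up to a change of $c$ and $C$.

By~\eqref{eq:form} and a Neumann series, $\mu\mapsto\varphi_\mu\in X_\kappa$ is holomorphic and bounded on a complex neighborhood $\cO$ of $\cP$. Neither $\cO$ nor the bound depends on $\kappa$, so~\eqref{eq:hol} gives the rate with $r=1$. For $\kappa=\infty$, truncating $\Psi\varphi_\mu=\sum_km_k(\mu)q_k$ gives $r=2$.
\end{proof}

\subsection{The Barrier for the Controls}
We now turn to $\cU_\kappa=\{u_\mu^*:\mu\in\cP\}\subset L^2(0,T)$.

\begin{theorem}[Widths of the optimal controls]\label{thm:barrier}
For all $\kappa\in[1,\infty]$ and $N\ge1$ we have $d_N(\cU_\kappa)\le C\min\{N^{-1},\sqrt\kappa\,e^{-cN}\}$. Moreover,
\[
 d_N(\cU_\kappa)\ge c/N\qquad\text{whenever }1\le N\le c\log\kappa .
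\]
\end{theorem}
\begin{proof}
We shrink $\cO$ so that $\Re\mu\ge\max(|\mu|,\mu_-)/2$ on it, and put $F_\mu=\Psi\varphi_\mu$ and $f_\mu(s)=F_\mu(\mu s)$. On $\cO$ we have $\norm{\varphi_\mu}\le C\sqrt\kappa$, and thus $\norm{f_\mu}\le C\sqrt\kappa$ by~\eqref{eq:spec}. The upper bound follows from~\eqref{eq:hol} and Theorem~\ref{thm:upper}.

For the lower bound we determine first the modulus and then the phase of $\hat F_\mu$. By analytic continuation of~\eqref{eq:mom}, Lemma~\ref{lem:id} applies to $F_\mu$ with $\beta=\alpha\mu$, uniformly in $\mu\in\cO$.

\emph{Step 1: the amplitude does not vanish.} Let $h_\kappa(\mu)$ be the last sum in~\eqref{eq:h}, formed with $F_\mu$. It is holomorphic and uniformly bounded on $\cO$. Since $h_\infty(\mu)=-\mu^2(\partial_T\cE)(\mu T)$, there is an interior point $\mu_0$ of $\cP$ with $h_\infty(\mu_0)>0$.

As $\kappa\to\infty$, we have $|\alpha\varphi_{\mu_0,k}|\le C\alpha e^{Ck}\to0$. Every weak limit point of $F_{\mu_0}$ in $E$ therefore solves~\eqref{eq:scaled} with $\alpha=0$, so it is unique. Dominated convergence in~\eqref{eq:mom} and~\eqref{eq:h} gives $h_\kappa(\mu_0)\to h_\infty(\mu_0)$. By Cauchy's estimate there are $r_0,\kappa_0$ with
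\[
 |h_\kappa(\mu)|\ge c\qquad\text{for }|\mu-\mu_0|<r_0\text{ and }\kappa\ge\kappa_0 .
\]
We consider only such $\mu$ and $\kappa$, and enlarge $\kappa_0$ when necessary.

\emph{Step 2: the modulus.} Put $n=\lfloor c_0\log\kappa\rfloor$, or let $n$ be arbitrary if $\kappa=\infty$. By Lemma~\ref{lem:exp}, we can choose $c_0$ so small that
\begin{equation}\label{eq:n}
 \alpha\sum_{k\le n}\big(\lambda_k|\varphi_{\mu,k}|^2+|\varphi_{\mu,k}/b_k|\,\norm{q_k}\big)\le C\kappa^{-1/2}.
\end{equation}
We split the terms of~\eqref{eq:id} that contain $\beta$ at $k=n$. For $k\le n$ we use~\eqref{eq:n}. For $k>n$ we use $|\lambda_k^2-z^2|\ge cn^4$ and the first assertion of Lemma~\ref{lem:id}. This yields
\[
 \big|z^2\hat F_\mu(z)\hat F_\mu(-z)+h_\kappa(\mu)\big|\le C\big(|z|^{-2}+\kappa^{-1/2}+|z|^2n^{-4}\big)\qquad\text{on }\Sigma .
\]
Consequently,
\begin{equation}\label{eq:mod}
 c\le|z^2\hat F_\mu(z)\hat F_\mu(-z)|\le C\qquad\text{for }z\in\Sigma,\quad C\le|z|\le cn^2 .
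\end{equation}

\emph{Step 3: the phase.} Let $G=\hat F_\mu/\Theta$. By~\eqref{eq:n} we have $\sum_{k\le n}|\hat F_\mu(\lambda_k)|\,\norm{q_k}\le C$, and $|\hat q_k/\Theta|\le C\norm{q_k}$ on $\Sigma$. Applying Lemma~\ref{lem:cont} to $F_\mu-\sum_{k\le n}\hat F_\mu(\lambda_k)q_k$, we obtain $|G(z)|\le Ce^{C|z|/n}$ on $\Sigma$. Since $G(z)G(-z)=\hat F_\mu(z)\hat F_\mu(-z)$, estimate~\eqref{eq:mod} turns the upper bound at $-z$ into a lower bound at $z$. In the range of~\eqref{eq:mod} we thus have
\begin{equation}\label{eq:logG}
 \big|\log|zG(z)|\big|\le C(\log|z|+|z|/n).
\end{equation}
Let $\ell=\int_0^1a^{-1/2}\dd y$. Weyl's law $\lambda_k\sim(\pi k/\ell)^2$ holds for measurable $a$~\cite{AM}. It implies $\log D(z)\sim\ell\sqrt z$, uniformly for $|\arg z|\le3\pi/4$, see~\cite[Chapter~I]{Lev}. Hence
\begin{equation}\label{eq:logT}
 \log|\Theta(i\omega)|=\Re\big(-i\ell\sqrt{2\omega}\big)+o(|\omega|^{1/2})\qquad\text{for }|\arg\omega|\le\pi/4 .
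\end{equation}
For a large number $\Xi$, consider on the bidisc $|\mu-\mu_0|<r_0$, $|t-1|<r_0$ the function
\[
 H(\mu,t)=z\hat F_\mu(z),\qquad z=i\Xi^2t/\mu .
\]
We take $r_0$ so small that $z\in\Sigma$ and that the real values of $\mu$ lie in $\cP$. Let $\epsilon>0$. By~\eqref{eq:logG} and~\eqref{eq:logT}, there are $\Xi_0,c_1>0$ such that for $\Xi_0\le\Xi\le c_1n$ we can write $H=e^{\Xi S}$, where $S$ is holomorphic and
\[
 \big|\Re\big(S+i\ell\sqrt{2t/\mu}\big)\big|\le\epsilon .
\]
By the Borel--Carath\'eodory inequality, the derivatives of $S+i\ell\sqrt{2t/\mu}$ of orders one to four are $O(\epsilon)$ on the bidisc of radius $r_0/2$. Let $I\times I'$ be the set of its real points. We fix $\epsilon$ so small that $\partial_\mu\partial_t\Im S\ge c$ on $I\times I'$. There $|H|^2$ equals the holomorphic function $-z^2\hat F_\mu(z)\hat F_\mu(-z)$. By~\eqref{eq:mod}, $|H|$ is therefore bounded above and below and has bounded derivatives. All these bounds are independent of $\Xi$ and $\kappa$.

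\emph{Step 4: an oscillatory kernel has large rank.} Fix $0\ne\chi\in C_c^\infty(I')$ and let $K\colon L^2(I')\to L^2(I)$ have the kernel $\chi(t)H(\mu,t)$. Its Hilbert--Schmidt norm is at least $c$. As in H\"ormander's argument~\cite{Hor}, two integrations by parts in $t$ bound the kernel of $KK^*$ by $C(1+\Xi|\mu-\mu'|)^{-2}$. Schur's test gives $\norm K^2\le C/\Xi$. Hence the squared Hilbert--Schmidt distance from $K$ to any operator of rank at most $N$ is at least $c-CN/\Xi$.

On the other hand, $H(\mu,t)=i\Xi^2t\,\hat f_\mu(i\Xi^2t)$. Suppose that all $f_\mu$ lie within $\delta$ of a space of dimension $N$. Replacing $f_\mu$ by its projection gives a kernel of rank at most $N$, whose squared distance from $K$ is at most $C\Xi^2\delta^2$ by Plancherel's theorem. Choosing $\Xi$ to be a large fixed multiple of $N$, we conclude that $d_N(\{f_\mu\})\ge c/N$ for $N\le cn$.

Finally, the restrictions of $f_\mu$ to $(T,\infty)$ are holomorphic and uniformly bounded on $\cO$ by Lemma~\ref{lem:exp}. Thus~\eqref{eq:sum} and~\eqref{eq:hol} give
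\[
 d_N(\cU_\kappa)\ge d_{2N}(\{f_\mu\})-Ce^{-cN}.
\]
This proves the claim for $N$ above a fixed number, and for smaller $N$ by monotonicity. For $\kappa<\kappa_0$ the stated range of $N$ is empty if $c$ is small.
\end{proof}

With $N\approx c\log\kappa$ basis functions, the adjoint method thus reaches an error $O(\kappa^{-c'})$ with some $c'>0$, while every fixed space of controls leaves an error of order at least $1/\log\kappa$. Comparison with Theorem~\ref{thm:upper} shows that, for exact null control, one scalar parameter is as hard as the whole class $\cA$.

\begin{remark}[Loss of smoothness]
For $\kappa=\infty$, the map $\mu\mapsto u_\mu^*\in L^2(0,T)$ is not $C^1$ on any interval. Otherwise piecewise linear interpolation would give widths $o(1/N)$ on that interval.
\end{remark}

\section{Exact Asymptotics for Layered Media}\label{sec:layered}
We now let $\kappa=\infty$ and determine which parameters cause the barrier.

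\begin{assumption}[Analytic family of layered conductivities]\label{as:layer}
The set $\cP\subset\R^d$ is a compact box with nonempty interior, $x^0\ne0$, and $a_\mu\in\cA$ for $\mu\in\cP$. For a fixed partition $0=y_0<\dots<y_L=1$, the map $\mu\mapsto a_\mu$ extends holomorphically to a neighborhood of $\cP$, with values in $\prod_jC^1([y_{j-1},y_j])$.
\end{assumption}

Let $f_\mu$ and $h(\mu)=-\partial_T\cE_\mu$ be the objects of Section~\ref{sec:setting} for $a_\mu$. We set
\[
 \ell(\mu)=\int_0^1a_\mu^{-1/2}\dd y,\qquad\Gamma(\theta)=\max\big\{\sqrt{h(\mu)}:\mu\in\cP,\ \ell(\mu)=\theta\big\}\quad\text{for }\theta\in\ell(\cP).
\]
The next lemma isolates the part of $f_\mu$ that is not analytic in $\mu$.

\begin{lemma}[Factorization of the optimal null control]\label{lem:fact}
Under Assumption~\ref{as:layer}, there is a complex neighborhood $\cO$ of $\cP$ to which $\mu\mapsto f_\mu|_{(T,\infty)}\in L^2(T,\infty)$ extends holomorphically. Moreover, for $\mu\in\cP$ and $\omega>0$,
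\begin{equation}\label{eq:fact}
 \hat f_\mu(i\omega)=e^{-i\ell(\mu)\sqrt{2\omega}}\Big(\frac{\gamma(\mu)}{1+i\omega}+\rho(\mu,\omega)\Big).
\end{equation}
Here $\gamma$ is holomorphic on $\cO$, and on $\cP$ it is real with $\gamma^2=h$. The function $\rho$ is holomorphic on $\cO\times\{|\arg\omega|<\pi/8\}$ and satisfies $|\rho|\le C(1+|\omega|)^{-3/2}$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\begin{theorem}[Asymptotics of the widths]\label{thm:weyl}
Under Assumption~\ref{as:layer}, the optimal null controls satisfy
\begin{equation}\label{eq:weyl}
 \lim_{N\to\infty}N\,d_N(\cU_\infty)=\frac{\sqrt2}{\pi^{3/2}}\int_{\ell(\cP)}\Gamma(\theta)\dd\theta .
\end{equation}
Furthermore:
\begin{enumerate}
\item[(i)] If $\ell$ is not constant, the limit is positive for all $T$ outside a discrete subset of $(0,\infty)$.
\item[(ii)] If $\ell$ is constant, then $d_N(\cU_\infty)\le C\exp(-cN^{1/d})$.
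\item[(iii)] In either case, the rescaled functions $s\mapsto f_\mu(\ell(\mu)^2s)$ have widths at most $C\exp(-cN^{1/d})$ in $L^2(0,\infty)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The transform of the rescaled function is $\ell^{-2}\hat f_\mu(i\omega/\ell^2)$. Its exponential factor in~\eqref{eq:fact} does not depend on $\mu$, and the rest is holomorphic near $\cP$ with values in $L^2(0,\infty)$. So~\eqref{eq:hol} gives (iii), which contains (ii). For (i), fix an interior point $\mu$ with $\nabla\ell(\mu)\ne0$. Outside a discrete set of $T$ we have $h(\mu)>0$, and then $\Gamma$ is bounded below on an interval. It remains to prove~\eqref{eq:weyl}.

\emph{Step 1: translates.} For real $f\in L^2(0,\infty)$, let $Wf\in L^2(\R)$ be the real function whose Fourier transform equals $\xi^{1/2}\hat f(i\xi^2/2)$ for $\xi>0$. The map $W$ is an isometry and therefore preserves widths. By~\eqref{eq:fact},
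\[
 Wf_\mu=\gamma(\mu)\,\psi(\cdot-\ell(\mu))+\psi_\mu(\cdot-\ell(\mu)),
\]
where $\psi_\mu$ is analytic in $\mu$ and the Fourier transforms satisfy
\[
 |\mathcal F\psi(\xi)|^2=\frac{|\xi|}{1+\xi^4/4},\qquad|\mathcal F\psi_\mu(\xi)|\le C(1+|\xi|)^{-5/2}.
\]

\emph{Step 2: band-limited functions.} Let $I$ be a compact interval and $\epsilon>0$. Choose a smooth $\chi$ that equals one on $I$ and is supported inside an interval of length $|I|+\epsilon$. On the latter, expand $\theta\mapsto\chi(\theta)e^{-i\theta\xi}$ in a Fourier series and keep the frequencies of modulus at most $(1+\epsilon)\Xi$. Since $\mathcal F\chi$ decays rapidly, the error is $O(\Xi^{-2})$, uniformly for $|\xi|\le\Xi$. Hence, if $g$ is real and $\mathcal Fg$ is supported in $[-\Xi,\Xi]$, the translates $g(\cdot-\theta)$, $\theta\in I$, lie within $C\Xi^{-2}\norm g$ of a real space of dimension at most
\begin{equation}\label{eq:dim}
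 1+(1+\epsilon)(|I|+\epsilon)\,\Xi/\pi .
\end{equation}
This approximation is linear in $g$.

Up to an error $C\Xi^{-2}$, all $\psi_\mu$ lie in a space of such functions $g$ of dimension $C\log^d\Xi$, by~\eqref{eq:hol} and the decay of $\mathcal F\psi_\mu$. The functions $\psi_\mu(\cdot-\ell(\mu))$ therefore have widths $d_n=O(n^{-2}\log^{2d}n)$. The restrictions $f_\mu|_{(T,\infty)}$ obey~\eqref{eq:hol}. Using~\eqref{eq:sum} in both directions with $n=\lceil N^{3/4}\rceil$, we may replace $\cU_\infty$ in~\eqref{eq:weyl} by $\{\gamma(\mu)\psi(\cdot-\ell(\mu))\}$. This set has the same widths as
\[
 \mathcal K=\{\Gamma(\theta)\psi(\cdot-\theta):\theta\in\ell(\cP)\}.
\]
The function $\Gamma$ is bounded and subanalytic, and hence continuous outside a finite set~\cite{vdD}.

\emph{Step 3: upper bound.} Partition $\ell(\cP)$ into finitely many intervals $I_j$ and choose $\Gamma_j>\sup_{I_j}\Gamma$. Removing the frequencies $|\xi|>\Xi$ changes $\psi$ by at most $\sqrt{2/\pi}/\Xi$. For small $\delta$, apply Step~2 on $I_j$ with $\Xi_j=\sqrt{2/\pi}\,\Gamma_j/\delta$. The error is at most $\delta+O(\delta^2)$. Summing~\eqref{eq:dim} over $j$ and letting first $\delta$ and then $\epsilon$ tend to zero, we obtain
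\[
 \limsup_{N\to\infty}N\,d_N(\mathcal K)\le\sqrt2\,\pi^{-3/2}\sum_j|I_j|\,\Gamma_j .
\]
The infimum of the sums on the right is $\int\Gamma$.

\emph{Step 4: lower bound.} We may assume $\int\Gamma>0$. We use the following case of the eigenvalue asymptotics of Widom~\cite{Wid} and of Birman and Solomyak~\cite{BS}. Let $w\ge0$ be bounded, compactly supported and continuous outside a finite set, and let $\mathcal{M}$ be the Fourier multiplier with symbol $|\xi|/(1+\xi^4/4)$. Then the eigenvalues $\sigma_1\ge\sigma_2\ge\dots$ of $w^{1/2}\mathcal Mw^{1/2}$ satisfy $j^3\sigma_j\to4\big(\pi^{-1}\int w^{1/3}\big)^3$.

For $w=\Gamma^3$ this operator is $Q^*Q$, where $Qg=\int g(\theta)\Gamma(\theta)^{3/2}\psi(\cdot-\theta)\dd\theta$. If $P$ is the orthogonal projection onto a space $V$ of dimension $N$, then
\[
 \frac{2+o(1)}{\pi^3N^2}\Big(\int\Gamma\Big)^3=\sum_{j>N}\sigma_j\le\norm{(I-P)Q}_{\mathrm{HS}}^2\le\sup_{g\in\mathcal K}\dist(g,V)^2\int\Gamma .
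\]
This matches the upper bound.
\end{proof}

\begin{remark}[Removing the barrier]
By (iii), only the single quantity $\ell(\mu)$ has to be treated nonlinearly. If the remaining time $T-t$ is measured in units of $\ell(\mu)^2$, a fixed basis converges rapidly again. For $a_\mu=\mu a$, solving the adjoint equation performs exactly this rescaling, which explains Theorem~\ref{thm:adjoint}.
\end{remark}

\section{Test Case: Dirichlet Control at Both Ends}\label{sec:example}
The first example in~\cite{KLM} is the equation $\partial_tx=\mu_1\partial_y^2x$ with Dirichlet controls $u_1,u_2$ at $y=0,1$. Its data are $x^0=\sin(\pi y)$, the target $\mu_2y$, the control weight $R=\operatorname{diag}(1/8,1/4)$, $T=0.1$ and $\cP=[1,2]\times[0.5,1.5]$. We consider it without discretization and for $\kappa=\infty$, that is, the target has to be reached exactly.

\begin{theorem}[Separation in the exact control limit]\label{thm:example}
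In this example, there are spaces of $N$ generalized final time adjoints that generate all optimal controls up to an error $Ce^{-cN^2}$, whereas $d_N(\cU_\infty)\ge c/N$ for all $N\ge1$.
\end{theorem}
\begin{proof}
Here $\lambda_k=\pi^2k^2$. Let $E_1$ and $E_2$ be the closed spans of $e^{-\lambda_ks}$ for odd and even $k$. They correspond to $D_1(z)=\cosh(\sqrt z/2)$ and $D_2(z)=2\sinh(\sqrt z/2)/\sqrt z$. These formulas give $\norm{q_k}\le e^{Ck}$, so the statements of Lemmas~\ref{lem:exp} and~\ref{lem:cont} about $f$ hold in both spaces. Put $E=E_1\oplus E_2$ and $\Theta=\operatorname{diag}(\Theta_1,\Theta_2)$. Let $P_E$ be the orthogonal projection onto $E$, and regard each $q_k$ as an element of $E$.

In the variable $F(\mu_1s)=(u_1+u_2,u_1-u_2)(T-s)$, the cost is $\mu_1^{-1}\int_0^{\mu_1T}F^\top\tilde RF\dd s$ with a constant positive definite matrix $\tilde R$. The constraints read
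\[
 \int_0^{\mu_1T}F^{(j)}(s)e^{-\lambda_ks}\dd s=\mu_2\frac{(-1)^{k+1}}{\lambda_k}-\frac{e^{-\lambda_k\mu_1T}x_k^0}{\sqrt{2\lambda_k}},\qquad j\equiv k\pmod 2 .
\]
The numbers $(-1)^{k+1}/\lambda_k$ are the moments on $(0,\infty)$ of the $L^2$ function $q_0$ with $\hat q_0=(1-\Theta_1,\Theta_2-1)/z$. The optimal $F_\mu$ extends to $(0,\infty)$ with $\tilde RF_\mu\in E$. As in~\eqref{eq:scaled}, $\tilde RF_\mu$ solves a coercive problem in $E$ that is holomorphic in $\mu$. Since $P_E$ is an isomorphism from $\tilde R^{-1}E$ onto $E$, there are $Q_k\in\tilde R^{-1}E$ with $P_EQ_k=P_Eq_k$, and
\[
 F_\mu=\mu_2Q_0+\sum_{k\ge1}m_k(\mu)Q_k,\qquad\norm{Q_k}\le Ce^{Ck},\qquad|m_k(\mu)|\le Ce^{-ck^2},
\]
with locally uniform bounds for complex $\mu$ near real parameters. The space $\tilde R^{-1}E$ consists of the functions generated by generalized adjoints. Truncation of the series thus proves the first claim.

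The optimal control is affine in $\mu_2$, and $u^*_{(\mu_1,0)}=\frac32u^*_{(\mu_1,1/2)}-\frac12u^*_{(\mu_1,3/2)}$. For the second claim we may therefore take $\mu_2=0$. The proof of Lemma~\ref{lem:id} gives~\eqref{eq:id} for $\hat F(z)^\top\tilde R\hat F(-z)$, with $\beta=0$ and with $f_k$ the coefficients of $\tilde RF$. Formula~\eqref{eq:h} persists as well. Hence $|\omega\hat F_\mu(i\omega)|\ge c$ for large $\omega$ and for $\mu_1$ in some interval. Applied to each $Q_k$, the identity also gives $|\hat F_\mu(i\omega)|\le C/(1+|\omega|)$ for real $\omega$ and complex $\mu_1$ near $[1,2]$.

The function $\Theta^{-1}\widehat{P_EF_\mu}=\sum_km_k\Theta^{-1}\hat q_k$ is $O(1/(1+|z|))$ on $\Sigma$. The functions $\Theta^{-1}(\hat F_\mu-\widehat{P_EF_\mu})$ and $\Theta^{-1}\tilde R\hat F_\mu$ belong to the Hardy spaces of the right and the left half-plane, respectively. They are $O(1/(1+|z|))$ on $i\R$, and hence in their half-planes by Smirnov's maximum principle. For $|\arg\omega|\le\pi/4$ and $|\omega|\ge1$, both $|\Theta_j(i\omega)|$ are comparable to $|e^{-i\sqrt{\omega/2}}|$. Thus $\omega e^{i\sqrt{\omega/2}}\hat F_\mu(i\omega)$ is bounded and holomorphic there.

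Consequently, the function $H$ from the proof of Theorem~\ref{thm:barrier} is now $\exp(-i\Xi\sqrt{t/(2\mu_1)})$ times a bounded holomorphic vector, whose norm is bounded below at real points. Step~4 of that proof applies and gives the lower bound.
\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}
For the boundary controlled heat equation on an interval with a scalar conductivity parameter, reducing the final time adjoint is provably better than reducing the control. Uniformly in the penalty, the first approach converges exponentially and the second only like $1/N$. Dissipation and analytic coefficients alone therefore do not exclude a Kolmogorov barrier. For exact null control of layered media, the size of the barrier is given by~\eqref{eq:weyl}.

The results have clear limits. They concern one space dimension and the undiscretized equation. For finite $\kappa$ the barrier is confined to $N\lesssim\log\kappa$, so it says nothing about the moderate penalties used in the experiments of~\cite{KLM}. The fast convergence of adjoint bases is proved only for conductivities of the form $\mu a$ and for the example of Section~\ref{sec:example}. We do not know whether it persists, uniformly in $\kappa$, for general layered media. We also do not know what replaces the diffusion length in higher dimensions.

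\begin{thebibliography}{99}
\bibitem{AGU} F.~Arbes, C.~Greif, K.~Urban. The Kolmogorov $N$-width for linear transport: exact representation and the influence of the data. \emph{Adv. Comput. Math.} 51 (2025).
\bibitem{AM} F.~V.~Atkinson, A.~B.~Mingarelli. Asymptotics of the number of zeros and of the eigenvalues of general weighted Sturm--Liouville problems. \emph{J. Reine Angew. Math.} 375/376 (1987).
\bibitem{BS} M.~Sh.~Birman, M.~Z.~Solomyak. Asymptotic behavior of the spectrum of weakly polar integral operators. \emph{Math. USSR-Izv.} 4 (1970).
\bibitem{BDL} N.~Burq, B.~Dehman, J.~Le~Rousseau. Measure propagation along a $C^0$-vector field and wave controllability on a rough compact manifold. arXiv:2306.01023.
\bibitem{CD} A.~Cohen, R.~DeVore. Kolmogorov widths under holomorphic mappings. \emph{IMA J. Numer. Anal.} 36 (2016).
\bibitem{DPW} R.~DeVore, G.~Petrova, P.~Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.} 37 (2013).
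\bibitem{vdD} L.~van den Dries. A generalization of the Tarski--Seidenberg theorem, and some nondefinability results. \emph{Bull. Amer. Math. Soc.} 15 (1986).
\bibitem{FR} H.~O.~Fattorini, D.~L.~Russell. Exact controllability theorems for linear parabolic equations in one space dimension. \emph{Arch. Rational Mech. Anal.} 43 (1971).
\bibitem{GU} C.~Greif, K.~Urban. Decay of the Kolmogorov $N$-width for wave problems. \emph{Appl. Math. Lett.} 96 (2019).
\bibitem{HRS} J.~S.~Hesthaven, G.~Rozza, B.~Stamm. \emph{Certified Reduced Basis Methods for Parametrized Partial Differential Equations}. Springer, 2016.
\bibitem{Hor} L.~H\"ormander. Oscillatory integrals and multipliers on $FL^p$. \emph{Ark. Mat.} 11 (1973).
\bibitem{Kal} R.~E.~Kalman. When is a linear control system optimal? \emph{J. Basic Eng.} 86 (1964).
\bibitem{KLM} H.~Kleikamp, M.~Lazar, C.~Molinari. Be greedy and learn: efficient and certified algorithms for parametrized optimal control problems. arXiv:2307.15590.
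\bibitem{KLMu} H.~Kleikamp, M.~Lazar, J.~R.~Mu\~noz. Overcoming slow Kolmogorov width decay in parametric optimal control via neural network surrogates. arXiv:2607.13226.
\bibitem{KR} H.~Kleikamp, L.~Renelt. Two-stage model reduction approaches for the efficient and certified solution of parametrized optimal control problems. arXiv:2408.15900.
\bibitem{LZ} M.~Lazar, E.~Zuazua. Greedy controllability of finite dimensional linear systems. \emph{Automatica} 74 (2016).
\bibitem{Lev} B.~Ya.~Levin. \emph{Distribution of Zeros of Entire Functions}. American Mathematical Society, 1980.
\bibitem{LiZ} Y.~Li, G.~Zhang. Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581.
\bibitem{MiZ} S.~Micu, E.~Zuazua. On the regularity of null-controls of the linear 1-d heat equation. \emph{C. R. Math. Acad. Sci. Paris} 349 (2011).
\bibitem{MuZ} A.~M\"unch, E.~Zuazua. Numerical approximation of null controls for the heat equation: ill-posedness and remedies. \emph{Inverse Problems} 26 (2010).
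\bibitem{Nik} N.~K.~Nikolski. \emph{Operators, Functions, and Systems: An Easy Reading}. American Mathematical Society, 2002.
\bibitem{Sch} L.~Schwartz. \emph{\'Etude des sommes d'exponentielles}. Hermann, 1959.
\bibitem{Wid} H.~Widom. Asymptotic behavior of the eigenvalues of certain integral equations. \emph{Trans. Amer. Math. Soc.} 109 (1963).
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:fact}}\label{app}
The eigenvalues need not be holomorphic on a common neighborhood of $\cP$. We therefore replace sums over them by contour integrals. The neighborhood $\cO$ will be shrunk several times. For complex $\mu$ we put $D_\mu=v_\mu(0,\cdot)$, with $v_\mu$ as in the proof of Lemma~\ref{lem:exp}. The bound $|v_\mu|\le Ce^{C\sqrt{|z|}}$ remains valid.

\begin{proof}
\emph{Step 1: asymptotics of $D_\mu$.} We claim that, uniformly for $\mu\in\cO$ and $|\arg z|\le7\pi/8$,
\begin{equation}\label{eq:D}
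 D_\mu(z)=e^{\ell(\mu)\sqrt z}\big(\nu(\mu)+O(|z|^{-1/2})\big)\quad\text{as }|z|\to\infty,\qquad c\le|\nu(\mu)|\le C .
\end{equation}
Let $\tilde v$ solve $(a_\mu\tilde v')'=z\tilde v$ with $\tilde v(0)=0$ and $(a_\mu\tilde v')(0)=1$. Since the Wronskian is constant, $D_\mu(z)=(a_\mu\tilde v')(1)$. Put $\zeta=\sqrt z$, $\sigma=\sqrt{a_\mu}$ and
\[
 w_\pm=\exp\Big(-\zeta\int_0^y\sigma^{-1}\Big)\,(a_\mu\tilde v'\pm\sigma\zeta\tilde v).
\]
Then $w_\pm(0)=1$. Inside each layer, with $g=\sigma'/(2\sigma)$, we have
\[
 w_+'=g(w_+-w_-),\qquad w_-'=-2\zeta\sigma^{-1}w_--g(w_+-w_-).
\]
At an interface with $r_j=\sigma(y_j+)/\sigma(y_j-)$, the new values are $\frac12(w_++w_-)\pm\frac{r_j}2(w_+-w_-)$.

For small $\cO$ we have $\Re(\zeta/\sigma)\ge c|\zeta|$. Hence $w_\pm$ are bounded by Gronwall's inequality, and $|w_-(y)|\le C(e^{-c|\zeta|(y-y_{j-1})}+|\zeta|^{-1})$ in the $j$-th layer. Up to errors $O(|\zeta|^{-1})$, the function $w_+$ is thus multiplied by $\exp\int g$ across each layer and by $(1+r_j)/2$ at each interface, and $w_-(1)$ vanishes. Since $2D_\mu=e^{\ell\zeta}(w_++w_-)(1)$, this proves~\eqref{eq:D}.

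Choose $c_0>0$ with $\lambda_1\ge2c_0$ on $\cP$. Let $\cC=\{c_0+re^{\pm i\pi/4}:r\ge0\}$, oriented positively around the eigenvalues. By~\eqref{eq:D} for large $z$, and by continuity for bounded $z$, we may assume that $|D_\mu|\ge c$ on and to the right of $-\cC$. There $\Theta_\mu$ is holomorphic and $|\Theta_\mu(z)|\le Ce^{C\sqrt{|z|}}$. Moreover,
\begin{equation}\label{eq:Theta}
 e^{i\ell(\mu)\sqrt{2\omega}}\,\Theta_\mu(i\omega)=1+O\big((1+|\omega|)^{-1/2}\big)\qquad\text{for }|\arg\omega|<\pi/8 .
\end{equation}

\emph{Step 2: a fixed point equation.} For $\tau\in L^2(T,\infty)$, $\mu\in\cO$ and $|\arg z|\ge3\pi/8$, define
\[
 m(w)=e^{-wT}\int_0^1x^0(y)\,v_\mu(y,-w)\dd y+\hat\tau(w),\qquad G_{\mu,\tau}(z)=\frac1{2\pi i}\int_\cC\frac{m(w)\Theta_\mu(-w)}{z-w}\dd w .
\]
On and to the right of $\cC$ we have $|m(w)|\le C(1+\norm\tau)e^{-c|w|}$ and $|z-w|\ge c(|z|+|w|)$. With $-\cC$ oriented upwards, the formula
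\[
 (\mathcal T_\mu\tau)(s)=\frac1{2\pi i}\int_{-\cC}e^{zs}\,\Theta_\mu(z)G_{\mu,\tau}(z)\dd z,\qquad s>T,
\]
therefore defines a continuous affine map on $L^2(T,\infty)$ that is holomorphic in $\mu$.

Let $\mu$ be real. As $D_\mu$ has order $1/2$, the minimum modulus theorem~\cite[Chapter~I]{Lev} gives $|D_\mu(z)|\ge\exp(-|z|^{3/4})$ on arbitrarily large circles. We can thus evaluate $G_{\mu,\tau}$ by residues and obtain
\[
 \Theta_\mu G_{\mu,\tau}=\sum_km(\lambda_k)\hat q_k,\qquad m(\lambda_k)=e^{-\lambda_kT}x_k^0/b_k+\hat\tau(\lambda_k).
\]
Laplace inversion along $-\cC$ is valid for finite sums of the exponentials, and then on all of $E$ by Lemma~\ref{lem:cont}. So $\mathcal T_\mu\tau$ is the restriction of $\sum_km(\lambda_k)q_k$ to $(T,\infty)$. By~\eqref{eq:mom}, $\tau_\mu=f_\mu|_{(T,\infty)}$ is a fixed point, and $\hat f_\mu=\Theta_\mu G_{\mu,\tau_\mu}$.

The linear part of $\mathcal T_\mu$ is the orthogonal projection onto $E$ followed by restriction to $(T,\infty)$. By Lemma~\ref{lem:exp}, its norm is less than one, uniformly on $\cP$. After shrinking $\cO$ the same is true on $\cO$, and $\tau_\mu$ extends holomorphically.

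\emph{Step 3: conclusion.} Let $\gamma(\mu)=\frac1{2\pi i}\int_\cC m(w)\Theta_\mu(-w)\dd w$, with $\tau=\tau_\mu$. Expanding $1/(z-w)$ gives
\[
 G_{\mu,\tau_\mu}(i\omega)=\frac{\gamma(\mu)}{1+i\omega}+O\big((1+|\omega|)^{-2}\big)\qquad\text{for }|\arg\omega|<\pi/8 .
\]
Together with~\eqref{eq:Theta}, this proves~\eqref{eq:fact} and the properties of $\rho$. For real $\mu$, the number $\gamma=\sum_km_k/\Theta_\mu'(\lambda_k)$ is real, and~\eqref{eq:id} gives $\gamma^2=\lim_{\omega\to\infty}\omega^2|\hat f_\mu(i\omega)|^2=h$.
\end{proof}
\end{document}
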